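# Learning to Signal from Discounted Foregone Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reinforcement learners of the Erev–Roth type can fail forever to establish a common language in a Lewis signalling game with three or more states. We show that foregone payoff information, as modelled by Funai (2019), removes this failure if it is discounted by the right amount. States are equiprobable, success pays one and failure pays zero, and the sender and the receiver discount foregone payoffs by factors $\delta_S,\delta_R\in(0,1]$. With $N\ge3$ states and $N$ messages, the process almost surely converges to a signalling system if $1/4<\delta_S\delta_R<1$. Both bounds are sharp: partial pooling has positive probability below $1/4$, and without discounting the limit is almost surely fully mixed. The case $\delta_S\delta_R=1/4$ is left open. If $1/4<\delta_S\delta_R\le1/3$, the limit is almost surely efficient for all numbers of states and messages. The proofs rest on an explicit potential function, which gives almost sure convergence to a single profile for all positive discount factors.

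**Keywords:** Reinforcement learning; foregone payoff information; signalling games; partial pooling; stochastic approximation

## 1 Introduction

In this paper, we ask whether information about unchosen actions can guarantee that reinforcement learners coordinate efficiently. Funai (2019) adds such information to the model of Erev and Roth (1998). An action is chosen in proportion to its weight, the chosen action is reinforced by its payoff, and every other action is reinforced by a fraction $\delta$ of what it would have earned. For strictly positive payoffs and under a contraction condition, he proves convergence to a unique fully mixed profile. In his partnership games, the extra information thus leads players away from the efficient equilibria. We show that, outside the contraction regime, the same rule can select the efficient equilibria with probability one.

We work with the signalling game of Lewis (1969). A sender observes one of $N$ equiprobable states and sends one of $M$ messages, and a receiver guesses the state. Both earn one if the guess is right and zero otherwise. The sender keeps weights for each state and the receiver for each message. After play, the receiver learns which guess would have been right, and the sender learns which messages would have been understood. They discount these foregone payoffs by $\delta_S,\delta_R\in(0,1]$.

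Our main result is that, for $M=N\ge3$, the players almost surely learn a signalling system, that is, a one-to-one code, whenever
$$1/4<\delta_S\delta_R<1.$$
The conclusion fails if the product is below $1/4$ or equal to $1$. The range depends neither on $N$ nor on the initial weights. We also obtain efficiency for arbitrary $M$ and $N$ when $1/4<\delta_S\delta_R\le1/3$. If $M=N$ and only some messages are available in each state, a feasible signalling system, when one exists, is learned provided that $\delta_S\delta_R$ is below, and sufficiently close to, $1$.

A local calculation explains the two bounds. Put $\gamma=\sqrt{\delta_S\delta_R}$. Weights that are in use grow like the number of periods $n$. Near a signalling system, the weights of an unused state–message pair grow like $n^\gamma$, so the system persists if $\gamma<1$. Suppose instead that two states share one message while a third state has two messages. The weights linking a pooled state to a spare message then grow like $n^{2\gamma}$, which breaks the pooling if $\gamma>1/2$.

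The difficulty is to exclude every other long-run behaviour. In the original model the expected payoff is a Lyapunov function, but this is no longer so with foregone payoffs. We construct a replacement and use it to prove convergence to a single profile. We then derive first- and second-order conditions on the limit and classify the profiles satisfying them. The use of the Łojasiewicz inequality for stochastic processes follows Tadić (2015), and the exclusion of unstable limits adapts Pemantle (1990) and Brandière and Duflo (1996). We give both arguments in full, because our potential is singular at the boundary, the noise is degenerate and rest points need not be isolated.

Reinforcement learning in signalling games without foregone payoffs is discussed by Skyrms (2010). Argiento et al. (2009) prove that it succeeds with two states and two messages. The closest work is Hu et al. (2011), who show that partial pooling has positive probability in larger games. They also record Skyrms's question of how simple a mechanism can ensure the emergence of a signalling system. Kious and Tarrès (2016) extend their analysis to graphs. We borrow the symmetric notation of these two papers.

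Other remedies for pooling change how the past is remembered or how choices are made. Examples are forgetting (Barrett and Zollman, 2009), win-stay/lose-inaction (Catteeuw and Manderick, 2014), probe and adjust (see Huttegger et al., 2014) and sequential binary decisions (Shearer). Convergence to efficient signalling has been established for some of these rules. Our players keep the proportional choice rule and never forget. The only addition is the discounted foregone payoff, which Camerer and Ho (1999) use to fit experimental data.

## 2 Model

There are $N$ states and $M$ messages. They form the two sides of a bipartite graph $G$ without isolated vertices, and $i\sim j$ denotes adjacency. In each state, the sender may use the adjacent messages. After each message, the receiver may guess the adjacent states. The *Lewis game* is the case in which $G$ is complete bipartite.

In period $n\ge0$, each vertex $i$ has a weight $w_{n,ij}$ for each $j\sim i$. The initial weights are arbitrary positive constants. Vertex $i$ draws a neighbour $s_{n,i}$, choosing $j$ with probability
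$$p_{n,ij}=\frac{w_{n,ij}}{W_{n,i}},\qquad W_{n,i}=\sum_{k\sim i}w_{n,ik}.$$
The draws at the states form the sender's plan, and those at the messages form the receiver's plan. Nature draws a state $\theta_n$ uniformly. All draws are independent given the history $\mathcal F_n$ of earlier periods.

Let $\delta_i=\delta_S$ for a state and $\delta_i=\delta_R$ for a message, where $\delta_S,\delta_R\in(0,1]$. The weights follow $w_{n+1,ij}=w_{n,ij}+\pi_{n,ij}$, with
$$\pi_{n,ij}=\mathbb 1\{\theta_n\in\{i,j\}\}\,\mathbb 1\{s_{n,j}=i\}\,\big(\delta_i+(1-\delta_i)\mathbb 1\{s_{n,i}=j\}\big).\tag{1}$$
Thus, at the realised state and at the message sent, a successful action receives $1$ and an unchosen action that would have succeeded receives $\delta_i$. This is Funai's rule applied at each information set, with zero payoffs allowed. Setting $\delta_S=\delta_R=0$ would give the updating rule of Hu et al. (2011).

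For a profile $p$ of choice probabilities, define
$$g_i(x)=\delta_i+(1-\delta_i)x,\qquad F_{ij}(p)=g_i(p_{ij})\,p_{ji},\qquad\lambda_i(p)=\sum_{j\sim i}F_{ij}(p).$$
Then $\mathbb E[\pi_{n,ij}\mid\mathcal F_n]=F_{ij}(p_n)/N$. The probability of success is
$$U(p)=\frac1N\sum_{\{i,j\}}p_{ij}p_{ji}\le\frac{\min(M,N)}N,$$
where the sum is over edges. When $M=N$, a *signalling system* is a profile with $p_{ij}=p_{ji}=1$ on the edges of a perfect matching of $G$. Throughout, $\gamma=\sqrt{\delta_S\delta_R}$.

## 3 Convergence Results

### 3.1 Main results

**Theorem 1.** *Consider the Lewis game with $M=N\ge2$.*

*(i) If $1/4<\delta_S\delta_R<1$, then almost surely $p_n$ converges to a signalling system and $1-U(p_n)=n^{-(1-\gamma)+o(1)}$.*

*(ii) If $\delta_S\delta_R<1/4$ and $N\ge3$, then $U(p_n)\to(N-1)/N$ with positive probability.*

*(iii) If $\delta_S=\delta_R=1$, then almost surely $p_n$ converges to a profile with all coordinates positive. In particular, $\lim_nU(p_n)<1$.*

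**Theorem 2.** *Consider the Lewis game with any $M$ and $N$. If $1/4<\delta_S\delta_R\le1/3$, then almost surely $p_n$ converges to a profile with $U=\min(M,N)/N$.*

**Theorem 3.** *Let $M=N$ and let $G$ have a perfect matching. If*
$$\frac{2N}{2N+1}<(\delta_S\delta_R)^N<1,$$
*then almost surely $p_n$ converges to a signalling system.*

The proofs are in Section 3.4, except for those of Theorem 1(ii) and (iii), which are in Appendix C.

### 3.2 Convergence to a weakly stable rest point

Let $\varepsilon_i=(1-\delta_i)/\delta_i$. For a profile with positive coordinates, put
$$a_{ij}=(1+\varepsilon_ip_{ij})\frac{p_{ji}}{p_{ij}},\qquad a_i=\sum_jp_{ij}a_{ij}=\frac{\lambda_i}{\delta_i}.$$
To first order, the expected motion of $p_{ij}$ is a positive multiple, depending on $i$, of
$$f_{ij}(p):=F_{ij}-\lambda_ip_{ij}=\delta_ip_{ij}(a_{ij}-a_i).\tag{2}$$
We therefore look for a function whose derivative in $p_{ij}$ is an increasing function of $a_{ij}$.

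Choose $\alpha_S,\alpha_R\ge0$ with $\alpha_S+\alpha_R=1$ and $\alpha_S\varepsilon_R=\alpha_R\varepsilon_S=:\kappa$. Let $\alpha_i$ be the value for the side of $i$. Define
$$\Phi(p)=\sum_{\{i,j\}}\Big[\kappa p_{ij}p_{ji}+(\alpha_jp_{ji}-\alpha_ip_{ij})\log\frac{p_{ij}}{p_{ji}}\Big]+\sum_i\sum_{j\sim i}\alpha_i\int_0^{p_{ij}}\log(1+\varepsilon_it)\,dt.$$
The bracket is symmetric in $i$ and $j$. Differentiation gives
$$\frac{\partial\Phi}{\partial p_{ij}}=\psi_i(a_{ij}),\qquad\psi_i(a):=(1-\alpha_i)a+\alpha_i(\log a-1),\tag{3}$$
and $\psi_i'>0$. Writing $z_{ij}=v_{ij}/p_{ij}$, the second derivative of $\Phi$ in the direction $v$ is
$$Q_p(v)=\sum_{\{i,j\}}h_{ij}\Big[2z_{ij}z_{ji}-\frac{z_{ij}^2}{1+\varepsilon_ip_{ij}}-\frac{z_{ji}^2}{1+\varepsilon_jp_{ji}}\Big],\tag{4}$$
where $h_{ij}=h_{ji}=\alpha_ip_{ij}+\alpha_jp_{ji}+\kappa p_{ij}p_{ji}$.

A *rest point* is a profile at which every $\lambda_i$ is positive and
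$$\lambda_ip_{ij}=g_i(p_{ij})\,p_{ji}\quad\text{for all }i\sim j.\tag{5}$$
At a rest point, $p_{ij}>0$ if and only if $p_{ji}>0$. We call such edges *used*. They form the *support*, a spanning subgraph of $G$ without isolated vertices. On a used edge,
$$a_{ij}=a_i,\qquad\gamma^2\le\lambda_i\lambda_j=g_i(p_{ij})g_j(p_{ji})\le1.\tag{6}$$
At a rest point we define $Q_p$ by summing (4) over used edges. Let $T_p$ be the space of vectors $v$ that vanish on unused edges and satisfy $\sum_jv_{ij}=0$ for every $i$.

**Definition 1.** *A rest point $p$ is weakly stable if*

*(S1) $\lambda_i\lambda_j\ge\gamma^2$ on every edge of $G$, and*

*(S2) $Q_p(v)\le0$ for every $v\in T_p$.*

**Theorem 4.** *For every $G$ and all $\delta_S,\delta_R\in(0,1]$, the process $p_n$ almost surely converges to a weakly stable rest point $p^*$. On each edge that is unused at $p^*$,*
$$\frac{\log p_{n,ij}}{\log n}\to\frac{\gamma}{\sqrt{\lambda_i(p^*)\lambda_j(p^*)}}-1.\tag{7}$$

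*Proof.* See Appendix A for convergence, (S1) and (7), and Appendix B for (S2). □

### 3.3 The support of a weakly stable rest point

In this section, neighbours and leaves refer to the support.

**Lemma 1.** *If $\gamma<1$, the support of a weakly stable rest point is a forest.*

*Proof.* Put $b_i=(1-\alpha_i)a_i+\alpha_i$. On a used edge, $h_{ij}=b_ip_{ij}=b_jp_{ji}$, and hence $1+\varepsilon_ip_{ij}=a_ib_j/b_i$. Substitute $v_{ij}=\sqrt{a_i}\,r_{ij}/b_i^2$. The constraints defining $T_p$ become $\sum_jr_{ij}=0$, and the term of $\{i,j\}$ in (4) becomes
$$\frac{2\sqrt{a_ia_j}\,r_{ij}r_{ji}-r_{ij}^2-r_{ji}^2}{b_ib_jh_{ij}}.\tag{8}$$
Since $a_ia_j=(1+\varepsilon_ip_{ij})(1+\varepsilon_jp_{ji})>1$, this is positive whenever $r_{ij}=r_{ji}\ne0$.

A cycle in the support has even length. Setting $r_{ij}=r_{ji}=\pm1$ alternately along it, and zero elsewhere, contradicts (S2). □

Call a leaf a *satellite* if its neighbour is not a leaf. The next lemma is the source of the bound $1/4$.

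**Lemma 2.** *At a rest point, let $l$ be a satellite with neighbour $i$.*

*(a) We have $\lambda_i>1$. For each neighbour $k$ of $i$, $p_{ik}\le p_{il}$, with equality exactly when $k$ is a leaf.*

*(b) If $1/2<\gamma<1$, some vertex $k$ on the same side as $l$ has $\lambda_k<\gamma$.*

*Proof.* Let $x=p_{il}\in(0,1)$ and $y=1-x$. Since $p_{li}=1$, (5) gives $\lambda_l=x$ and $\lambda_i=g_i(x)/x>1$. Take a neighbour $k\ne l$ of $i$ and put $q=p_{ik}\le y$. Then
$$p_{ki}=\frac{q\,g_i(x)}{x\,g_i(q)}.\tag{9}$$
As $t/g_i(t)$ is strictly increasing and $p_{ki}\le1$, part (a) follows.

If $x<\gamma$, the vertex $l$ proves (b). Suppose that $x\ge\gamma$. By (5) and (9),
$$\lambda_k=q+\frac{\gamma^2(x-q)}{g_i(x)}\le q+\frac{\gamma^2(x-q)}{x+\gamma^2y}\le\frac{x(y+\gamma^2x)}{x+\gamma^2y}.$$
The first inequality uses $\delta_i\ge\gamma^2$ and $q\le x$. The second holds because the middle expression is nondecreasing in $q$, and $q\le y$. Finally, using $1-\gamma\ge y$ and $x^2+\gamma^2\ge2\gamma x$,
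$$\begin{aligned}\gamma(x+\gamma^2y)-x(y+\gamma^2x)&=\gamma(1-\gamma)x^2+y\big(\gamma^3-(1-\gamma)x\big)\\&\ge y\big(\gamma x^2+\gamma^3-(1-\gamma)x\big)\\&\ge xy(2\gamma-1)(\gamma+1)>0.\end{aligned}$$
Hence $\lambda_k<\gamma$. □

**Corollary 1.** *In the Lewis game with $1/2<\gamma<1$, all satellites of a weakly stable rest point lie on the same side.*

*Proof.* Otherwise Lemma 2(b) gives a state $i$ and a message $j$ with $\lambda_i\lambda_j<\gamma^2$. They are adjacent in $G$, which contradicts (S1). □

**Lemma 3.** *If $\gamma^2\le1/3$, every component of the support of a weakly stable rest point is a star, possibly a single edge.*

*Proof.* By Lemma 1, each component is a tree. Suppose that one is not a star, and take a longest path $i_0,\dots,i_m$ in it, so that $m\ge3$. By Lemma 2(a) and (6), $i_1$ and $i_{m-1}$ are not neighbours. Hence $m\ge4$.

We construct $v\in T_p$ with $Q_p(v)>0$. In the variables of (8), for $2\le k\le m-2$ set
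$$r_{i_ki_{k+1}}=(-1)^k,\qquad r_{i_ki_{k-1}}=-(-1)^k.$$
Any edges between $i_2,\dots,i_{m-2}$ contribute positive terms. The coordinates at $i_1$ and $i_{m-1}$ are chosen next, and all others are zero.

Write $i=i_1$, $j=i_2$ and $q=p_{ij}$. The other $d\ge1$ neighbours of $i$ are leaves. By Lemma 2(a), each is chosen by $i$ with the same probability $x>q$. Since $dx+q=1$, we have $dx>1/2$. Set $z_{ij}=\zeta$, and set $z_{il}=-q\zeta/(dx)$ for each such leaf $l$. The edges at $i$ then contribute
$$b_iq\Big[2\zeta z_{ji}-A\zeta^2-\frac{z_{ji}^2}{1+\varepsilon_jp_{ji}}\Big],\qquad A=\frac1{1+\varepsilon_iq}+\frac q{dx(1+\varepsilon_ix)}.$$
Here $z_{ji}\neq0$. With $\zeta=z_{ji}/A$, the contribution is positive if $A<1+\varepsilon_jp_{ji}$. By (9), this inequality is equivalent to
$$\frac{1+\varepsilon_iq}{1+\varepsilon_ix}<\varepsilon_i\,dx+\varepsilon_j\,d+\varepsilon_i\varepsilon_j\,dx.$$
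The left side is at most $1$. The right side exceeds $(\varepsilon_i+\varepsilon_j+\varepsilon_i\varepsilon_j)/2=(\gamma^{-2}-1)/2\ge1$. The same choice at $i_{m-1}$ gives $Q_p(v)>0$, contradicting (S2). □

### 3.4 Convergence to an efficient equilibrium

By Theorem 4, it suffices to examine the weakly stable rest points.

*Proof of Theorem 1(i).* The support is a forest whose satellites lie on one side. Suppose that none is a message; the other case is symmetric. Consider a component with more than one edge, with $s$ states and $m$ messages. Each of its messages has degree at least two, so $s+m-1\ge2m$ and $s>m$. A component consisting of a single edge has $s=m$. Since $M=N$, all components are single edges, and the limit is a signalling system.

At a signalling system, every $\lambda_i$ equals $1$. By (7), each unused coordinate is $n^{\gamma-1+o(1)}$. The failure probability is at most the sum of these coordinates. It is at least $p_{n,ij}p_{n,jk}/N$, where $j$ is a message, $k$ is its limiting state and $i\ne k$. This gives the rate. □

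*Proof of Theorem 2.* By Lemma 3, the support is a union of stars, and each star contributes $1/N$ to $U$. By Corollary 1, there is a side on which every star has exactly one vertex. Hence there are at least $\min(M,N)$ stars. □

**Remark.** Theorem 2 does not extend to the whole range of Theorem 1(i). Let $M=N+1\ge3$. A rest point with $U=1$ consists of one state with two messages and $N-1$ single edges. Those two messages have $\lambda=1/2$, while the other states have $\lambda=1$. If $\delta_S\delta_R>1/2$, (S1) fails, so the limit is almost surely inefficient.

*Proof of Theorem 3.* In this proof, $i$ denotes a state and $j$ a message. Put $\omega=-\log\gamma^2>0$, $t_i=\log\lambda_i$ and $t_j=-\log\lambda_j$. By (S1), $t_j\le t_i+\omega$ on every edge of $G$. On a used edge $e=\{i,j\}$, (5) gives
$$\rho_e:=\log\frac{p_{ji}}{p_{ij}}=t_i-\log g_i(p_{ij})=t_j+\log g_j(p_{ji}),\tag{10}$$
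so $t_i\le\rho_e\le t_j$.

We first bound $\rho_e$. Go up the values $t_i$ from the smallest until the first gap larger than $\omega$, or until the largest value. This gives a value $t\le\min_it_i+(N-1)\omega$ such that no $t_i$ lies in $(t,t+\omega]$. Let $I=\{i:t_i\le t\}$ and let $\Gamma$ be its set of neighbours in $G$. Every $j\in\Gamma$ has $t_j\le t+\omega$, so all used edges at $j$ lead into $I$. Since $G$ has a perfect matching,
$$|I|\le|\Gamma|=\sum_{j\in\Gamma}\sum_{i\in I}p_{ji}\le e^{t+\omega}|I|.$$
Thus $\min_it_i\ge-N\omega$. By symmetry, $\max_jt_j\le N\omega$. Hence $|\rho_e|\le N\omega$, and the hypothesis yields
$$\sum_{\{i,j\}}|p_{ij}-p_{ji}|\le N(e^{N\omega}-1)<\tfrac12.\tag{11}$$

In each component of the support, the number of states minus the number of messages is the sum of $p_{ij}-p_{ji}$ over its edges. By (11), it is zero.

Each component is a tree by Lemma 1. Delete a used edge $e=\{i,j\}$, and let $m_e$ be the number of states minus the number of messages in the part containing $i$. Then $m_e-p_{ij}$ is the sum of $p_{i'j'}-p_{j'i'}$ over the edges of that part. By (11), both $p_{ij}$ and $p_{ji}$ differ from $m_e$ by less than $1/2$, so $m_e\in\{0,1\}$. Since each component is balanced, the numbers $m_e$ sum to $1$ at every vertex. The *heavy* edges, with $m_e=1$, therefore form a perfect matching. Call the other used edges *light*.

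Suppose that a light edge $e=\{i,j\}$ exists, and let $e_i$ and $e_j$ be the heavy edges at its ends. By (10), $\rho_{e_i}\le\rho_e\le\rho_{e_j}$. At least one inequality is strict, because $\gamma<1$. In particular, the heavy edges do not all have the same $\rho$.

The same strict inequality shows that a heavy edge with the largest $\rho$ has no light edge at its state. That state chooses it with probability one, so its $\rho$ is at most $0$. Likewise, a heavy edge with the smallest $\rho$ has no light edge at its message, so its $\rho$ is at least $0$. This is a contradiction. Hence the support is a perfect matching. □

## 4 Conclusion

With equiprobable states, zero–one payoffs and as many messages as states, discounted foregone payoffs make proportional reinforcement learn a signalling system almost surely when $1/4<\delta_S\delta_R<1$. With at least three states, less weight on foregone payoffs allows pooling to persist, and full weight prevents errors from dying out.

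We have not decided the boundary case $\delta_S\delta_R=1/4$, where the pooling rest point of Appendix C has zero eigenvalues. Our potential also relies on equal state probabilities, and unequal probabilities would need a different argument.

## Appendix A The proof of Theorem 4: convergence and (S1)

In this appendix, $n\ge1$ and statements hold almost surely. The positive constants $c,C$ may depend on the sample path but not on $n$. The symbol $\asymp$ means equality up to such constants, and $\Delta$ denotes the increment from $n$ to $n+1$.

**Step 1: bounds on the weights.** Let
$$\bar w_{n,ij}=w_{0,ij}+\frac1N\sum_{k<n}F_{ij}(p_k).$$
Since $W_{n,j}\le Cn$, we have $F_{ij}(p_n)\ge c/n$, so $\bar w_{n,ij}\to\infty$. As $\pi_{n,ij}\in[0,1]$, its conditional variance is at most its conditional mean. The martingale strong law gives
$$w_{n,ij}/\bar w_{n,ij}\to1.\tag{12}$$

For each $i$, $\sum_jF_{ji}(p)\ge\min(\delta_S,\delta_R)$. Hence $\sum_jw_{n,ji}\ge cn$, and so $\sum_jp_{n,ji}\ge c$. It follows that $\lambda_i(p_n)\ge c$, and (12) gives $W_{n,i}\asymp n$.

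Consequently $\Delta\bar w_{n,ij}\asymp\bar w_{n,ji}/n$, and
$$\Delta(\bar w_{n,ij}^2)\asymp\bar w_{n,ij}\bar w_{n,ji}/n\asymp\Delta(\bar w_{n,ji}^2).$$
Summing gives $w_{n,ij}\asymp w_{n,ji}$. Thus, for some random $K$, the whole path lies in the convex set
$$X_K=\{\text{profiles }p:\ 0<p_{ij}\le Kp_{ji}\text{ for all }i\sim j\}.$$

On $X_K$, the $a_{ij}$ lie in a compact subset of $(0,\infty)$, and $\Phi$ and $\nabla\Phi$ are bounded. Put $D_i(p)=\sum_jp_{ij}(a_{ij}-a_i)^2$ and $D=\sum_iD_i$. By (2) and (3), $|f|\le C\sqrt D$ and
$$\sum_j\frac{\partial\Phi}{\partial p_{ij}}f_{ij}=\delta_i\sum_jp_{ij}\big(\psi_i(a_{ij})-\psi_i(a_i)\big)(a_{ij}-a_i)\ge cD_i.\tag{13}$$

**Step 2: a gradient inequality.** We claim that for each $K$ and each real $L$ there are $c,r>0$ and $\beta\in[1/2,1)$ such that
$$\sqrt{D(p)}\ge c|\Phi(p)-L|^\beta\quad\text{if }p\in X_K\text{ and }|\Phi(p)-L|\le r.\tag{14}$$
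We use the inequality of Łojasiewicz (1965): if $\varphi$ is real analytic near $x_0$, then $|\nabla\varphi(x)|\ge c|\varphi(x)-\varphi(x_0)|^\beta$ near $x_0$, for some $c>0$ and $\beta\in(0,1)$.

For each edge $e=\{i,j\}$, with $i$ a state, write
$$p_{ij}=\sigma_e^2\exp(\tau_e),\qquad p_{ji}=\sigma_e^2\exp(-\tau_e).$$
In these variables $\Phi$ extends analytically to all real $(\sigma,\tau)$. The constraints $\sum_jp_{ij}=1$ have independent differentials wherever they hold. Indeed, each vertex lies on an edge with $\sigma_e\ne0$, and on that edge $(p_{ij},p_{ji})$ are local coordinates. The constraints therefore define an analytic manifold $Y$. The set $X_K$ lifts into the compact subset $Y_K$ on which all $|\tau_e|\le\frac12\log K$.

At lifted points, the differential of $\Phi$ along $Y$ is
$$\sum_{i}\sum_{j\sim i}\big(\psi_i(a_{ij})-\psi_i(a_i)\big)\,\mathrm dp_{ij},$$
and $|\mathrm dp_{ij}|\le C\sqrt{p_{ij}}$. Hence the gradient of $\Phi$ along $Y$ has norm at most $C\sqrt D$. Cover $Y_K\cap\{\Phi=L\}$ by finitely many neighbourhoods on which the Łojasiewicz inequality holds. For small $r$, they cover $Y_K\cap\{|\Phi-L|\le r\}$. Taking the largest exponent, and at least $1/2$, proves (14).

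**Step 3: the increments.** We have
$$\Delta p_{n,ij}=\frac{\pi_{n,ij}-p_{n,ij}\sum_k\pi_{n,ik}}{W_{n+1,i}}=\frac{f_{ij}(p_n)}{NW_{n,i}}+m_{n,ij}+O(n^{-2}),\tag{15}$$
where $m_{n,ij}$ is a martingale difference bounded by a deterministic multiple of $1/W_{n,i}$. The series $\sum n^{1/3}m_n$ and $\sum n^{1/3}\nabla\Phi(p_n)\cdot m_n$ have summable conditional variances, so they converge. By summation by parts, the tails of $\sum m_n$ and $\sum\nabla\Phi(p_n)\cdot m_n$ from period $n$ are $O(n^{-1/3})$.

On $X_K$, (4) gives $|Q_p(v)|\le C\sum v_{ij}^2/p_{ij}$. Also $p_{n+1,ij}\ge cp_{n,ij}$. The remainder in the first-order expansion of $\Phi(p_{n+1})-\Phi(p_n)$ is therefore at most
$$C\sum_{i,j}\frac{(\Delta p_{n,ij})^2}{p_{n,ij}}\le\frac C{n^2}+\frac Cn\sum_{i,j}\frac{\pi_{n,ij}}{w_{n,ij}}\le\frac C{n^2}+\frac Cn\sum_{i,j}\Delta\log w_{n,ij}.$$
The sum of these remainders over $[n,2n)$ is $O(n^{-1}\log n)$. Summing over dyadic blocks gives the same bound for the whole tail.

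Together with (13) and (15), this shows that for all $l\ge n$,
$$\Phi(p_l)-\Phi(p_n)\ge c\sum_{k=n}^{l-1}\frac{D(p_k)}k-Cn^{-1/3},\tag{16}$$
$$|p_l-p_n|\le C\sum_{k=n}^{l-1}\frac{\sqrt{D(p_k)}}k+Cn^{-1/3}.\tag{17}$$

**Step 4: convergence.** Since $\Phi$ is bounded on $X_K$, (16) implies that $\Phi(p_n)$ has a limit $L$ and that
$$V_n:=n^{-1/3}+\sum_{k\ge n}\frac{D(p_k)}k\le C|\Phi(p_n)-L|+Cn^{-1/3}.$$
By (14), $V_n^\beta\le C(\sqrt{D(p_n)}+n^{-1/6})$ for large $n$. Moreover, $V_n-V_{n+1}\ge c(D(p_n)+n^{-1/3})/n$. Concavity gives
$$V_n^{1-\beta}-V_{n+1}^{1-\beta}\ge(1-\beta)V_n^{-\beta}(V_n-V_{n+1})\ge\frac{c\sqrt{D(p_n)}}n.$$
The right side is thus summable, and (17) shows that $p_n$ converges to some $p^*$.

By (12), $Nw_{n,ij}/n\to F_{ij}(p^*)$ and $NW_{n,i}/n\to\lambda_i(p^*)$. The latter limit is positive by Step 1, so $p^*$ is a rest point.

**Step 5: unused edges.** Let $\{i,j\}$ be unused at $p^*$, and put $A=\delta_i/\lambda_j(p^*)$ and $B=\delta_j/\lambda_i(p^*)$. Then
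$$\Delta\bar w_{n,ij}=(A+o(1))\frac{\bar w_{n,ji}}n,\qquad\Delta\bar w_{n,ji}=(B+o(1))\frac{\bar w_{n,ij}}n.$$
Hence $Z_n=\sqrt B\,\bar w_{n,ij}+\sqrt A\,\bar w_{n,ji}$ satisfies $Z_{n+1}/Z_n=1+(\sqrt{AB}+o(1))/n$, so $Z_n=n^{\sqrt{AB}+o(1)}$. By Step 1, $p_{n,ij}\asymp Z_n/n$, which proves (7). Since $p_{n,ij}\le1$, (S1) holds on unused edges. On used edges it follows from (6). □

## Appendix B The proof of Theorem 4: condition (S2)

Constants in this appendix are deterministic. Put $u_n=Nw_n/n$ and $p_{ij}(u)=u_{ij}/\sum_ku_{ik}$. Then
$$u_{n+1}=u_n+\frac{H(u_n)+\xi_n}{n+1},\qquad H(u)=F(p(u))-u,\qquad\xi_n=N\pi_n-F(p_n).\tag{18}$$
The $\xi_n$ are bounded martingale differences. The map $H$ is smooth on the open set where all $\sum_ku_{ik}>0$. By Appendix A, $u_n$ converges to a zero of $H$ in this set.

Fix a rest point $p$ that violates (S2), and let $u^*=F(p)$ and $J=\mathrm dH(u^*)$. We find an open ball around $u^*$ that contains $\lim u_n$ with probability zero. Countably many such balls cover all the points $u^*$ in question, so this suffices.

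**Step 1: an unstable direction.** Let $E$ be the space of vectors that vanish on unused edges. It contains $u^*$ and is invariant under $H$, and hence under $J$. Differentiating the identity $(\mathrm dp(u)H(u))_{ij}=f_{ij}(p(u))/\sum_ku_{ik}$ within $E$ gives $\mathrm dp(u^*)J=\mathsf L\,\mathrm dp(u^*)$ on $E$. Here $\mathsf L:T_p\to T_p$ is given on used edges by
$$(\mathsf Lv)_{ij}=\frac{\delta_ip_{ij}}{\lambda_i}\Big(\mathrm da_{ij}(v)-\sum_kp_{ik}\,\mathrm da_{ik}(v)\Big).$$

Equip $T_p$ with the inner product
$$\langle v,v'\rangle_*=\sum_{i,j}\frac{\lambda_i\psi_i'(a_i)}{\delta_ip_{ij}}\,v_{ij}v'_{ij},$$
summed over used edges in both directions. By (3), $\langle v',\mathsf Lv\rangle_*=\sum v'_{ij}\psi_i'(a_i)\,\mathrm da_{ij}(v)$ is the symmetric bilinear form of $Q_p$. Thus $\mathsf L$ is self-adjoint. Since (S2) fails, it has an eigenvector $v$ with eigenvalue $\mu>0$, and $Q_p(v)>0$.

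For $y\in E$, define
$$\ell(y)=\langle v,\mathrm dp(u^*)y\rangle_*=\sum_{i,j}\ell_{ij}y_{ij},\qquad\ell_{ij}=\frac{\psi_i'(a_i)\,v_{ij}}{\delta_ip_{ij}}.$$
Then $\ell(Jy)=\mu\ell(y)$, and $\sum_jp_{ij}\ell_{ij}=0$ for every $i$. In particular, $\ell(u^*)=0$, and $\ell_{ij}=0$ when $i$ is a leaf.

**Step 2: the noise reaches this direction.** Draw one period of play from $p$. The increment $\pi$ in (1) lies in $E$. We claim that $\ell(\pi)\ne0$ with positive probability.

Suppose not. Fix a state $i$ and consider outcomes with $\theta=i$. Neighbours and leaves refer to the support.

Let $j$ be a neighbour of $i$ that is not a leaf. If $i$ is a leaf, then $\ell_{ij}=0$. Otherwise, take $s_i\ne j$ and switch $s_j$ between $i$ and another neighbour. Only $\pi_{ij}$ changes, by $\delta_S$, so again $\ell_{ij}=0$.

Let $\Lambda$ be the sum of $\ell_{ik}$ over the $d$ leaves $k$ adjacent to $i$. These leaves always draw $i$. For any neighbour $j$, an outcome with $s_i=j$ and $s_j=i$ therefore gives
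$$\delta_S\Lambda+(1-\delta_S)\ell_{ij}+\ell_{ji}=0.$$
If $d=0$, then $\Lambda=0$. If $d\ge1$, summing over the leaves gives $(d\delta_S+1-\delta_S)\Lambda=0$, so again $\Lambda=0$. It follows that $\ell_{ji}=0$ for the neighbours $j$ that are not leaves, and this is already known for leaves.

Thus all the receiver's coordinates of $v$ vanish. Then (4) gives $Q_p(v)\le0$, a contradiction.

Let $E^u$ and $E^{cs}$ be the sums of the generalised eigenspaces of $J$ with positive and nonpositive real parts, respectively. Let $P$ project onto $E^u$ along $E^{cs}$. Since $\ell$ vanishes on $E\cap E^{cs}$, the claim gives
$$\mathbb E_p|P(N\pi-u^*)|^2>0.\tag{19}$$

**Step 3: escape.** By the centre-stable manifold theorem (Kelley, 1967), there is a $C^3$ map $\chi$ from a neighbourhood of $0$ in $E^{cs}$ to $E^u$, with $\chi(0)=0$ and $\mathrm d\chi(0)=0$, such that $H$ is tangent to $u^*+\operatorname{graph}\chi$. Put
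$$\eta(u)=P(u-u^*)-\chi\big((I-P)(u-u^*)\big).$$
The function $\mathrm d\eta(u)H(u)$ vanishes where $\eta=0$. Near $u^*$ it therefore equals $A(u)\eta(u)$, with $A$ continuous and $A(u^*)=J|_{E^u}$.

Choose an inner product on $E^u$ and a small closed ball $B$ around $u^*$ such that $\langle A(u)y,y\rangle\ge c|y|^2$ for $u\in B$. Every zero of $H$ in $B$ then has $\eta=0$.

Write $\eta_k=\eta(u_k)$ and $\zeta_k=\mathrm d\eta(u_k)\xi_k$. By (19) and continuity, we may shrink $B$ so that $\mathbb E[|\zeta_k|^2\mid\mathcal F_k]\ge c$ when $u_k\in B$. For large $k$ with $u_k\in B$,
$$\eta_{k+1}=\eta_k+\frac{A(u_k)\eta_k+\zeta_k}{k+1}+O(k^{-2}).$$
This has two consequences:
$$\mathbb E[|\eta_{k+1}|^2\mid\mathcal F_k]\ge|\eta_k|^2+c_1\Big(\frac{|\eta_k|^2}k+\frac1{k^2}\Big),\tag{20}$$
$$|\eta_{k+1}|\ge|\eta_k|+\frac{\langle e_k,\zeta_k\rangle}{k+1}-\frac C{k^2}.\tag{21}$$
Here $c_1>0$, and $e_k$ is an $\mathcal F_k$-measurable unit vector with $\eta_k=|\eta_k|e_k$. In (20), the cross term $O(|\eta_k|/k^2)$ has been bounded by a small multiple of $|\eta_k|^2/k$ plus $O(k^{-3})$.

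Fix a large constant $R$, take $n$ large and condition on $\mathcal F_n$. Let $\tau$ be the first $k\ge n$ at which $u_k\notin B$ or $|\eta_k|\ge R/\sqrt n$. If $\tau>n$, the stopped process is bounded by $2R/\sqrt n$. Summing (20) shows that $\sum_kk^{-1}\mathbb E[|\eta_k|^2;\tau>k]<\infty$. Hence $\mathbb E[|\eta_k|^2;\tau>k]\to0$ along a subsequence. Along that subsequence, the summed inequality yields
$$\frac{4R^2}n\,\mathbb P(\tau<\infty)\ge\frac{c_1}n\,\mathbb P(\tau=\infty).$$
Thus $\mathbb P(\tau<\infty\mid\mathcal F_n)\ge c_2:=c_1/(c_1+4R^2)$. This also holds if $\tau=n$.

Suppose that $\tau<\infty$ and $u_\tau\in B$. From $\tau$ until the exit from $B$, the martingale in (21) has conditional variance at most $C/n$, and the remainders sum to at most $C/n$. If $R$ is large enough, Kolmogorov's maximal inequality shows that, with conditional probability at least $1/2$, we have $|\eta_k|\ge R/(2\sqrt n)$ for as long as $u_k$ stays in $B$.

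Let $\mathcal E_m$ be the event that $u_k\in B$ for all $k\ge m$ and $\eta_k\to0$. We have shown that $\mathbb P(\mathcal E_m\mid\mathcal F_n)\le1-c_2/2$ for all large $n$. By Lévy's zero–one law, $\mathbb P(\mathcal E_m)=0$. If $\lim u_n$ lies in the interior of $B$, some $\mathcal E_m$ occurs, so this event has probability zero. □

## Appendix C The proof of Theorem 1(ii) and (iii)

**Part (ii).** Link states $1$ and $2$ to message $1$, state $3$ to messages $2$ and $3$, and state $k$ to message $k$ for $k\ge4$. Let each vertex choose uniformly among its links. This is a rest point $p$ with $U(p)=(N-1)/N$. The four satellites have $\lambda_i=1/2$, the two centres have $\lambda_i=1+\delta_i$, and all other vertices have $\lambda_i=1$.

At $u^*=F(p)$, the Jacobian of $H$ is block triangular. An unused edge contributes the eigenvalues
$$-1\pm\frac{\gamma}{\sqrt{\lambda_i\lambda_j}}\le-1+2\gamma<0.$$
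On the space of vectors supported on used edges, a centre $i$ follows the closed system $\dot u_{il}=g_i(p_{il}(u))-u_{il}$. Its eigenvalues are $-1$ and $-2\delta_i/(1+\delta_i)$. Each remaining coordinate contributes $-1$. Hence $u^*$ is linearly stable.

The rest is the standard argument for an attainable attractor (Benaïm, 1999). Choose a positive definite quadratic function $V$ of $u-u^*$ and $r>0$ such that $\nabla V\cdot H<0$ on $\{0<V\le r\}$. By (18), for a suitable $C$, the process $V(u_n)+C/n$ stopped on leaving $\{V\le r\}$ is a nonnegative supermartingale. If it starts below $r/2$, then with probability at least $1/2$ there is no exit. In that case Theorem 4 gives $u_n\to u^*$, since $H$ has no other zero in this set.

By the law of large numbers for independent play from $p$, there is a sequence of outcomes along which $u_n\to u^*$. Each finite initial segment has positive probability under the learning process, because all weights are positive. So $V(u_n)+C/n<r/2$ has positive probability for large $n$, which proves (ii).

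**Part (iii).** Let $\delta_S=\delta_R=1$. For each coordinate,
$$\frac{\pi_{n,ij}^2}{w_{n,ij}^2}\le C\Big(\frac1{w_{n,ij}}-\frac1{w_{n+1,ij}}\Big)$$
with $C$ deterministic, so these terms have a bounded sum. The martingale part of $\sum_n\pi_{n,ij}/w_{n,ij}$ is therefore bounded in $L^2$ and converges. Using $\log(1+x)\ge x-x^2$ for $x\ge0$, we obtain, almost surely,
$$\log w_{n,ij}\ge\sum_{k<n}\frac{w_{k,ji}}{NW_{k,j}\,w_{k,ij}}-O(1).$$

Fix a perfect matching, and add these inequalities over both directions of its $N$ edges. By the inequalities between means, the $k$th summand is at least
$$\sum_{\{i,j\}}\frac2{N\sqrt{W_{k,i}W_{k,j}}}\ge\sum_{\{i,j\}}\frac4{N(W_{k,i}+W_{k,j})}\ge\frac{4N}{\sum_iW_{k,i}},$$
where the last sum is over all vertices. The total weight has bounded increments with conditional mean $2$, so it equals $2k+O(k^{2/3})$ almost surely.

The $2N$ logarithms thus add up to at least $2N\log n-O(1)$. Each is at most $\log n+O(1)$, so each is at least $\log n-O(1)$. All edges of the matching are therefore used in the limit. In the Lewis game every edge belongs to a perfect matching, which proves (iii). □

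## References

[1] Argiento, R., Pemantle, R., Skyrms, B., Volkov, S., 2009. Learning to signal: analysis of a micro-level reinforcement model. Stochastic Processes and their Applications 119, 373–390.

[2] Barrett, J. A., Zollman, K. J. S., 2009. The role of forgetting in the evolution and learning of language. Journal of Experimental and Theoretical Artificial Intelligence 21, 293–309.

[3] Benaïm, M., 1999. Dynamics of stochastic approximation algorithms. Séminaire de Probabilités XXXIII, 1–68.

[4] Brandière, O., Duflo, M., 1996. Les algorithmes stochastiques contournent-ils les pièges? Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 32, 395–427.

[5] Camerer, C., Ho, T. H., 1999. Experience-weighted attraction learning in normal form games. Econometrica 67, 827–874.

[6] Catteeuw, D., Manderick, B., 2014. The limits and robustness of reinforcement learning in Lewis signalling games. Connection Science 26, 161–177.

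[7] Erev, I., Roth, A. E., 1998. Predicting how people play games: reinforcement learning in experimental games with unique, mixed strategy equilibria. American Economic Review 88, 848–881.

[8] Funai, N., 2019. Reinforcement learning with foregone payoff information in normal form games. Working paper, Ryutsu Keizai University.

[9] Hu, Y., Skyrms, B., Tarrès, P., 2011. Reinforcement learning in signaling game. arXiv:1103.5818.

[10] Huttegger, S. M., Skyrms, B., Tarrès, P., Wagner, E. O., 2014. Some dynamics of signaling games. Proceedings of the National Academy of Sciences 111, 10873–10880.

[11] Kelley, A., 1967. The stable, center-stable, center, center-unstable, unstable manifolds. Journal of Differential Equations 3, 546–570.

[12] Kious, D., Tarrès, P., 2016. Reinforcement learning in social networks. arXiv:1601.00667.

[13] Lewis, D., 1969. Convention. Harvard University Press.

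[14] Łojasiewicz, S., 1965. Ensembles semi-analytiques. Lecture notes, IHÉS.

[15] Pemantle, R., 1990. Nonconvergence to unstable points in urn models and stochastic approximations. Annals of Probability 18, 698–712.

[16] Shearer, J. W. Coordination games with sequential stochastic learning and language emergence. Proceedings of the Annual Meeting of the Cognitive Science Society.

[17] Skyrms, B., 2010. Signals: Evolution, Learning, and Information. Oxford University Press.

[18] Tadić, V. B., 2015. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. Stochastic Processes and their Applications 125, 1715–1755.
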